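# A Short Proof of Asymptotic Normality for the High-Dimensional Covariate Balancing Propensity Score Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ning, Peng and Imai estimate a mean potential outcome by fitting penalized propensity score and outcome models and then recalibrating the propensity score to balance the selected outcome covariates. We give a short proof of their main theorem. Suppose that both models are correct and $s$-sparse in $d$ covariates, that the outcome model is linear, and that $s\log(d\vee n)=o(n^{1/2})$. Under their regularity conditions, and with the usual sufficiently large constants in the penalties, the estimator is asymptotically linear with remainder $O_p\{s\log(d\vee n)/n\}$ and asymptotically normal with the efficient variance. One deterministic convexity lemma controls all three fitting steps. It also shows that exact balance is attainable and locates every solution of the balancing equation. The proof covers general links and weights, and requires only marginally sub-Gaussian covariates and errors.

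## 1 Introduction

Inverse probability weighting is a standard way to adjust for confounding in observational studies. Imai and Ratkovic (2014) proposed to fit the propensity score so that the resulting weights balance the covariates. When covariates outnumber observations, exact balance is generally out of reach. Ning, Peng and Imai (2018), henceforth NPI, therefore balance only the covariates selected by a Lasso fit of the outcome. Their main theorem states that, under correct sparse models, the resulting HD-CBPS estimator is asymptotically normal and efficient.

The difficulty is that the estimator chains three optimization problems on a single sample. The second uses weights estimated in the first. The third is a nonlinear least squares problem whose dimension is random and whose variables are chosen using the outcomes.

In this paper, we prove the theorem by reducing all three problems to the same inequality,

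$$
\text{convex remainder at } v\ +\ \rho\|v\|_1\ \le\ K s^{1/2}\rho\,\|v\|_2,\qquad \rho=\{\log(d\vee n)/n\}^{1/2}. \tag{1}
$$

In the first two problems, $v$ is the estimation error and the $\ell_1$ term comes from the penalty. In the third, $v$ is the calibration increment, and the $\ell_1$ term can be added at no cost because $v$ is sparse. Inequality (1) survives when $v$ is shrunk towards zero. Hence local curvature gives the rate at once, with no preliminary consistency argument. The error of the estimator is then a sum of two terms, one bounded by the Cauchy–Schwarz inequality and the other by the contraction inequality.

The argument draws on three lines of work. First, shrinking along a segment is a familiar device for convex penalized estimators (van de Geer, 2008; Negahban et al., 2012). Second, balancing equations are known to be stationarity conditions of convex losses (Tan, 2010, 2017; Graham et al., 2012). Third, bounding the size of the Lasso model through its optimality conditions follows Bickel et al. (2009) and Belloni and Chernozhukov (2013). We prove what we need from each. Section 3.4 gives a fuller comparison.

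We use the following notation. The average over $i=1,\dots,n$ is $\mathbb E_n$, with the index suppressed. The letters $c$ and $C$ denote positive nonrandom constants that do not depend on $n$ and may vary between occurrences, and $x\lesssim y$ means $x\le Cy$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. "With high probability" means with probability tending to one.

## 2 The Methodology

### 2.1 Setup

We observe independent copies $(T_i,Y_i,X_i)$, $i\le n$, of a binary treatment $T$, an outcome $Y=Y(T)$ and covariates $X\in\mathbb R^d$. Their common law may depend on $n$. The target is $\mu_1^*=\mathbb E\{Y(1)\}$, and the two models are

$$
\mathbb P(T=1\mid X)=\pi(X^\top\beta^*),\qquad \mathbb E\{Y(1)\mid X\}=X^\top\alpha^*. \tag{2}
$$

The link $\pi:\mathbb R\to(0,1]$ and the weights $w_1,w_2:\mathbb R\to(0,\infty)$ below are fixed continuous functions. Write

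$$
u=X^\top\beta^*,\qquad \pi^*=\pi(u),\qquad \epsilon=Y(1)-X^\top\alpha^*.
$$

Let $s_1=\|\beta^*\|_0$, $s_2=\|\alpha^*\|_0$ and $s=s_1\vee s_2\ge1$, and put

$$
\ell=\log(d\vee n),\qquad \rho=(\ell/n)^{1/2},\qquad \delta=s^{1/2}\rho .
$$

### 2.2 The HD-CBPS Estimator

Define the imbalance vector $B(\beta)=\mathbb E_n[\{T/\pi(X^\top\beta)-1\}X]$. The estimator of NPI is computed as follows.

**Step 1.** Let $\hat\beta$ minimize $-Q_n(\beta)+\lambda\|\beta\|_1$, where
$$Q_n(\beta)=\mathbb E_n\int_0^{X^\top\beta}\{T/\pi(x)-1\}\,w_1(x)\,dx .$$

**Step 2.** Let $\tilde\alpha$ minimize $L_n(\alpha)+\lambda'\|\alpha\|_1$, where
$$L_n(\alpha)=\mathbb E_n\{T\hat w\,(Y-X^\top\alpha)^2\},\qquad \hat w_i=w_2(X_i^\top\hat\beta).$$

**Step 3.** Let $\tilde S$ be the support of $\tilde\alpha$. Let $\tilde\beta$ minimize $\|B(\beta)_{\tilde S}\|_2^2$ among the vectors that agree with $\hat\beta$ outside $\tilde S$.

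**Step 4.** Set $\tilde\pi_i=\pi(X_i^\top\tilde\beta)$ and $\hat\mu_1=\mathbb E_n(TY/\tilde\pi)$.

Any measurable choice of minimizers is allowed, with the understanding that Step 1 does not look at the outcomes. If a problem has no minimizer, we set the corresponding estimate to zero.

## 3 Theoretical Properties of the Estimator

### 3.1 Assumptions

The following are Assumptions 1–6 of NPI. Bounds on random quantities hold almost surely.

**Assumption 1 (Unconfoundedness).** $\{Y(0),Y(1)\}\perp T\mid X$.

**Assumption 2 (Overlap).** $\pi^*\ge c$.

**Assumption 3 (Sub-Gaussian tails).** $\|\epsilon\|_{\psi_2}\le C$ and $\max_{j\le d}\|X_j\|_{\psi_2}\le C$.

This condition is marginal. It gives no dimension-free tail bound for linear combinations of the covariates, and it allows $\mathbb E(\epsilon^2\mid X)$ to be unbounded.

**Assumption 4 (Sparsity).** $s\ell/n^{1/2}\to0$. Equivalently, $s\rho\,\ell^{1/2}\to0$.

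**Assumption 5 (Eigenvalues).** The eigenvalues of $\mathbb E(X_SX_S^\top)$ lie in $[c,C]$ whenever $|S|\le s\log n$.

**Assumption 6 (Link and weights).** The function $Q_n$ is concave, whatever the sample. Moreover:

1. $\pi'(u)$, $w_1(u)$ and $w_2(u)$ lie in $[c,C]$, and $w_1'(u),w_2'(u)\le C$.
2. For a constant $r>0$, both $\pi'$ and $w_1'$ are $C$-Lipschitz on $[u-r,u+r]$.
3. $w_2'$ is continuous.

### 3.2 Asymptotic Distribution when Both Models Are Correct

**Theorem 1 (Asymptotic normality and efficiency; NPI, Theorem 3.7).** *Suppose that both models in (2) are correct and that Assumptions 1–6 hold. Take $\lambda\asymp\lambda'\asymp\rho$ with $\lambda,\lambda'\ge A\rho$, where $A$ is a sufficiently large constant depending only on $\pi,w_1,w_2$ and the constants in the assumptions. Then, with high probability, Steps 1–3 have solutions and $B(\tilde\beta)_{\tilde S}=0$. Furthermore,*

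$$
\hat\mu_1-\mu_1^*=\mathbb E_n\Big(\frac{T\epsilon}{\pi^*}+X^\top\alpha^*-\mu_1^*\Big)+O_p\Big\{\frac{s\log(d\vee n)}{n}\Big\}. \tag{3}
$$

*If also $\mathbb E(\epsilon^2\mid X)\ge c$ and $\mathbb E(X^\top\alpha^*)^4=O(s_2^2)$, then $n^{1/2}(\hat\mu_1-\mu_1^*)/V^{1/2}\to_d N(0,1)$, where*

$$
V=\mathbb E\Big\{\frac{\mathbb E(\epsilon^2\mid X)}{\pi^*}+(X^\top\alpha^*-\mu_1^*)^2\Big\}.
$$

The quantity $V$ is the semiparametric variance bound of Hahn (1998). The whole proof is in Sections A.1 and A.2.

**Remark 1 (Tuning parameters).** NPI state only the order of $\lambda$ and $\lambda'$. We read this in the way customary for the Lasso, with sufficiently large constants. Their statement cannot be meant for arbitrary constants. Section A.4 gives models satisfying all the assumptions in which, with high probability, Step 1 has no solution when $\lambda/\rho$ is a small constant.

### 3.3 Expansions when One Model Is Misspecified

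The same proof gives the expansions that underlie the double robustness results of NPI.

**Proposition 1 (Misspecified models).** *Expansion (3) holds in each of the following cases. The indicated replacement is made in (3), in the notation and in Assumptions 1–6, and the tuning is as in Theorem 1.*

*(a) The outcome model is correct, $w_1=1$ and $\mathbb P(T=1\mid X)\ge c$. The vector $\beta^*$ is replaced by a solution $\beta^o$ of $\mathbb E\{B(\beta^o)\}=0$.*

*(b) The propensity score model is correct and $w_2=\pi'/\pi^2$. The vector $\alpha^*$ is replaced by a solution $\alpha^o$ of $\mathbb E\{Tw_2(u)(Y-X^\top\alpha^o)X\}=0$. In addition, $\mathbb E\{|\epsilon|(X^\top v)^2\}\le C\|v\|_2^2$ whenever $\|v\|_0\le s\log n$.*

The last condition in (b) does not appear in the corresponding proposition of NPI. It holds, for example, if $X$ is a sub-Gaussian vector with bounded sub-Gaussian norm. Theorem 1 does not need it.

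### 3.4 Comparison with Related Work

The original proof is in the supplement to NPI. We have not been able to consult that proof, so we compare with the published techniques for each step and claim no priority for any single ingredient. The closest other analysis is Tan (2018), which treats an augmented weighting estimator with a logistic link, bounded covariates and no analogue of Step 3. Our decomposition (12) is the one used there, combined with the weak balancing identity of NPI. The present argument saves work in four places.

First, Step 3 needs no theory of its own. Treating it as an estimating equation would call for existence, consistency and inversion of a Jacobian of random dimension. We measure $\tilde\beta$ from $\hat\beta$ and use the convex loss that NPI introduce for Step 1 with $w_1=1$. Step 3 then becomes a third instance of (1). The necessary monotonicity of $\pi$ turns out to follow from Assumption 6.

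Second, the estimated weights in Step 2 need no perturbation analysis. Tan (2018), who allows misspecification, handles them by inverting a quadratic inequality. Under a correct outcome model, one can condition on the treatments and covariates, as Athey et al. (2018) do. Lemma 2 shows that marginal tail bounds are enough for this.

Third, Belloni and Chernozhukov (2013) bound the selected model size by combining a preliminary bound with the sublinearity of empirical sparse eigenvalues. We use a quadratic form bound valid for all vectors, of the type in Loh and Wainwright (2012). The model size then follows from one display.

Fourth, the dependence of $\tilde\beta$ on the outcomes is handled by one contraction over an $\ell_1$ ball, as in the Lasso analysis of van de Geer (2008). No union bound over supports or covering argument enters the proof of Theorem 1.

## 4 Discussion

The proof uses two facts about the selected outcome model: $\tilde\alpha$ is close to $\alpha^*$ in the $\ell_1$ and $\ell_2$ norms, and it has $O(s)$ nonzero coordinates. It does not matter which coordinates these are or how they depend on the outcomes. We have not treated the extension of NPI to generalized linear outcome models, or tuning by cross-validation.

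## Supplementary Material: Proofs

Throughout, $n$ is sufficiently large. Besides Lyapunov's central limit theorem, we quote two textbook inequalities. In both, the $\sigma_i$ are independent random signs, independent of the data.

* *Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.1). For a class of integrable functions $h$ of one observation, $\mathbb E\sup_h|\mathbb E_nh-\mathbb Eh|\le2\,\mathbb E\sup_h|\mathbb E_n\sigma h|$.
* *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\varphi_i$ are $M$-Lipschitz with $\varphi_i(0)=0$ and $H\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{y\in H}|\sum_i\sigma_i\varphi_i(y_i)|\le2M\,\mathbb E\sup_{y\in H}|\sum_i\sigma_iy_i|$.

### A.1 Lemmas

Put $q_t(x)=\{1-t/\pi(x)\}w_1(x)$, so that $-Q_n(\beta)=\mathbb E_n\int_0^{X^\top\beta}q_T(x)\,dx$.

**Lemma 1 (Link and weights).** *The link $\pi$ is nondecreasing and $|u|\le C$. After decreasing the constant $r$, we have for $|x-u|\le r$*

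$$
c\le\pi'(x)/\pi^2(x)\le C,\qquad c\le w_2(x)\le C,\qquad q_T'(x)\ge a,
$$

*where $a=a(T,X)\in[0,C]$ satisfies $\mathbb E(a\mid X)\ge c$.*

*Proof.* Concavity of $Q_n$ for samples of identical observations shows that $q_0=w_1$ and $q_1$ are nondecreasing. Thus $1/\pi-1=(-q_1)(1/w_1)$ is a product of nonnegative nonincreasing functions, and $\pi$ is nondecreasing.

For small $r$, both $\pi$ and $\pi'$ lie in $[c,C]$ on $[u-r,u+r]$, which gives the first bound. It also gives $\pi(u+r)-\pi(u)\ge cr$. Since $\pi$ is bounded and monotone, this confines $u$ to a fixed compact interval. The second bound follows because $w_2$ is positive and continuous.

Finally, $q_T'=T\pi'w_1/\pi^2+(1-T/\pi)w_1'$ is nonnegative, bounded and Lipschitz on $[u-r,u+r]$, and $\mathbb E\{q_T'(u)\mid X\}=\pi'(u)w_1(u)/\pi(u)\ge c$. Take $a=\min_{|x-u|\le r}q_T'(x)\ge q_T'(u)-Cr$ with $r$ small. ∎

**Lemma 2 (Concentration).** *Let $(W_i,\xi_i)$ be i.i.d., where $\xi_i$ has at most $d^2$ coordinates, $\mathbb E(\xi_i\mid W_i)=0$ and $\max_j\|\xi_{ij}\|_{\psi_1}\le C$. Let $b_1,\dots,b_n\in[-1,1]$ be functions of $(W_1,\dots,W_n)$. Then $Z=\|\mathbb E_n(b\xi)\|_\infty$ satisfies $\mathbb EZ\lesssim\rho$, and $Z\lesssim\rho$ with high probability. The constants do not depend on the $b_i$.*

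*Proof.* Since $e^x\le1+x+x^2e^{|x|}$,

$$
\mathbb E\Big\{\exp\Big(\pm\rho\sum_ib_i\xi_{ij}\Big)\,\Big|\,W_1,\dots,W_n\Big\}\le\prod_i\big\{1+\rho^2\,\mathbb E(\xi_{ij}^2e^{\rho|\xi_{ij}|}\mid W_i)\big\}.
$$

The factors on the right are independent, and each has mean at most $1+C\rho^2$ because $\rho\to0$. Summing over $j$ and both signs gives $\mathbb Ee^{n\rho Z}\le2d^2e^{Cn\rho^2}\le e^{C'\ell}$. As $n\rho=\ell/\rho$, the claims follow from the inequalities of Jensen and Markov. ∎

Unless we specify otherwise, we apply this lemma with constant $W_i$ and $b_i=1$.

**Lemma 3 (Design).** *There is a nonrandom $\eta\to0$ such that, with high probability, $\max_{i,j}|X_{ij}|\lesssim\ell^{1/2}$ and, for all $v\in\mathbb R^d$ and $b\in\{1,T,a\}$,*

$$
c\|v\|_2^2-\eta\|v\|_1^2/s\ \le\ \mathbb E_n\{b(X^\top v)^2\}\ \le\ C\|v\|_2^2+\eta\|v\|_1^2/s. \tag{4}
$$

*Proof.* The first claim is a union bound. For (4) we use the standard block decomposition, as in Bickel et al. (2009). Order the coordinates of $v$ by decreasing magnitude and split them into consecutive blocks $v^0,v^1,\dots$ of size $m=\lfloor s\log n\rfloor$, the last possibly shorter. Then $\|v^k\|_2\le\|v^{k-1}\|_1/m^{1/2}$, so $\sum_{k\ge1}\|v^k\|_2\le\|v\|_1/m^{1/2}$.

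Since $c\le\mathbb E(b\mid X)\le C$, Assumption 5 makes the seminorm $N(v)=[\mathbb E\{b(X^\top v)^2\}]^{1/2}$ comparable to $\|\cdot\|_2$ on each block. By the triangle inequality,

$$
c\|v\|_2-C\|v\|_1/m^{1/2}\le N(v)\le C\|v\|_2+C\|v\|_1/m^{1/2}.
$$

Lemma 2, applied to the centered sub-exponential variables $bX_jX_k$, gives $|\mathbb E_n\{b(X^\top v)^2\}-N(v)^2|\lesssim\rho\|v\|_1^2$ for all $v$. Hence (4) holds with $\eta=C(s/m+s\rho)$. ∎

From now on we work on the event of Lemma 3. Call a vector $v$ **small** if $\|v\|_2\lesssim\delta$ and $\|v\|_1\lesssim s\rho$. For small $v$ and every $z\in\mathbb R^d$,

$$
\max_i|X_i^\top v|\lesssim s\rho\,\ell^{1/2}=o(1), \tag{5}
$$

$$
\mathbb E_n\big(|X^\top v|\,|X^\top z|\big)\le C\delta\|z\|_2+o(\rho)\|z\|_1. \tag{6}
$$

Here (6) follows from (4) with $b=1$ and the Cauchy–Schwarz inequality, and the $o(\rho)$ term does not depend on $z$.

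The next lemma is deterministic, so the functions in it may depend on the data in any way.

**Lemma 4 (Localization).** *Let $F(v)=n^{-1}\sum_if_i(X_i^\top v)$, where the $f_i$ are convex and differentiable, and $f_i''\ge cb_i$ on $[-r/2,r/2]$ with $b=T$ or $b=a$. Let $D(v)=F(v)-F(0)-\nabla F(0)^\top v$. For any constant $K$, every $v$ satisfying*

$$
D(v)+\rho\|v\|_1\le K\delta\|v\|_2 \tag{7}
$$

*is small.*

*Proof.* Since $D\ge0$, (7) gives $\|v\|_1\le Ks^{1/2}\|v\|_2$. It therefore suffices to show that $\|v\|_2<M\delta$ for a constant $M$.

Suppose not. By convexity, $D(tv)\le tD(v)$ for $0<t\le1$, so $tv$ also satisfies (7), and we may assume $\|v\|_2=M\delta$. Now $v$ is small, so $\max_i|X_i^\top v|\le r/2$ by (5). Using (4) and $\eta K^2\to0$,

$$
K\delta\|v\|_2\ge D(v)\ge\tfrac c2\,\mathbb E_n\{b(X^\top v)^2\}\ge c_1\|v\|_2^2,
$$

where $c_1>0$ does not depend on $M$. This is impossible for $M=2K/c_1$. ∎

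### A.2 Proof of Theorem 1

We intersect the event of Lemma 3 with finitely many high probability events supplied by Lemma 2.

**Step 1.** Take $F(v)=-Q_n(\beta^*+v)$. By Lemma 1, it meets the conditions of Lemma 4 with $b=a$. The summands of $\nabla F(0)=\mathbb E_n\{(1-T/\pi^*)w_1(u)X\}$ have mean zero. Hence Lemma 2 gives $\|\nabla F(0)\|_\infty\le\lambda/2$ if $A\ge2$ is large enough.

Consider any $v$ for which the penalized objective at $\beta^*+v$ is at most its value at $\beta^*$. Since $\beta^*$ is $s$-sparse,

$$
F(v)-F(0)\le\lambda(\|\beta^*\|_1-\|\beta^*+v\|_1)\le\lambda(2s^{1/2}\|v\|_2-\|v\|_1).
$$

Consequently,

$$
D(v)+\tfrac12\lambda\|v\|_1\le2\lambda s^{1/2}\|v\|_2, \tag{8}
$$

which implies (7). All such $v$ are thus small. The sublevel set is compact, so a minimizer exists, and $\hat\beta-\beta^*$ is small.

**Step 2.** By (5) and Lemma 1, $c\le\hat w_i\le C$ for all $i$. So $F(v)=L_n(\alpha^*+v)$ meets the conditions of Lemma 4 with $b=T$. Its gradient at zero is $-2\mathbb E_n(\hat wT\epsilon X)$. Apply Lemma 2 with

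$$
W_i=(T_i,X_i),\qquad \xi_i=T_i\epsilon_iX_i,\qquad b_i=\min(\hat w_i/C,1).
$$

This is allowed because $\hat\beta$ depends only on the $W_i$, and $\mathbb E(\epsilon\mid T,X)=0$. We obtain $\|\nabla L_n(\alpha^*)\|_\infty\le\lambda'/2$ for large $A$. The argument of Step 1 now shows that $\tilde\alpha$ exists and that $\tilde\alpha-\alpha^*$ is small.

To bound $k=|\tilde S|$, let $z=\operatorname{sign}(\tilde\alpha)$, so that $\|z\|_1=\|z\|_2^2=k$. Stationarity in the nonzero coordinates and (6) give

$$
\begin{aligned}
\lambda'k=-\nabla L_n(\tilde\alpha)^\top z
&=-\nabla L_n(\alpha^*)^\top z-2\mathbb E_n\{T\hat w\,X^\top(\tilde\alpha-\alpha^*)\,X^\top z\}\\
&\le\tfrac12\lambda'k+C\delta k^{1/2}+o(\rho)k .
\end{aligned} \tag{9}
$$

Hence $k\lesssim\delta^2/\rho^2=s$.

**Step 3.** Lemma 2 gives $\|B(\beta^*)\|_\infty\lesssim\rho$, and by Lemma 1 the function $1/\pi$ is $C$-Lipschitz within distance $r$ of each $u_i$. By (5) and (6), whenever $\beta-\beta^*$ is small,

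$$
|B(\beta)^\top z|\lesssim\delta\|z\|_2+\rho\|z\|_1\qquad\text{for all }z. \tag{10}
$$

Now take

$$
F(v)=\mathbb E_n\int_0^{X^\top(\hat\beta+v)}\{1-T/\pi(x)\}\,dx,\qquad\text{so that}\qquad\nabla F(v)=-B(\hat\beta+v).
$$

Its summands are convex because $\pi$ is nondecreasing. Since $\max_i|X_i^\top\hat\beta-u_i|\le r/2$, Lemma 1 shows that $F$ meets the conditions of Lemma 4 with $b=T$.

Let $\mathcal V$ be the space of vectors supported on $\tilde S$. On $\mathcal V$ we have $\rho\|v\|_1\le\rho k^{1/2}\|v\|_2\lesssim\delta\|v\|_2$. If $v\in\mathcal V$ and $F(v)\le F(0)$, then (10) gives

$$
D(v)+\rho\|v\|_1\le B(\hat\beta)^\top v+\rho\|v\|_1\lesssim\delta\|v\|_2. \tag{11}
$$

This is (7) again, so all such $v$ are small. In particular, $F$ attains its minimum on $\mathcal V$, and at a minimizer $B(\hat\beta+v)_{\tilde S}=0$.

The minimum value in Step 3 is therefore zero, and every solution $\tilde\beta$ satisfies $B(\tilde\beta)_{\tilde S}=0$. By convexity, $\tilde\beta-\hat\beta$ then minimizes $F$ on $\mathcal V$, so it is small. Hence $\tilde\beta-\beta^*$ is small.

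**Step 4.** Exact balance gives $B(\tilde\beta)^\top\tilde\alpha=0$. Substituting $TY=T(X^\top\alpha^*+\epsilon)$, we get

$$
\hat\mu_1-\mathbb E_n\Big(\frac{T\epsilon}{\pi^*}+X^\top\alpha^*\Big)
=\underbrace{B(\tilde\beta)^\top(\alpha^*-\tilde\alpha)}_{R_1}
+\underbrace{\mathbb E_n\Big\{T\epsilon\Big(\frac1{\tilde\pi}-\frac1{\pi^*}\Big)\Big\}}_{R_2}. \tag{12}
$$

By (10), $|R_1|\lesssim s\rho^2$.

For $R_2$, let $\phi_i(t)=1/\pi(u_i+\bar t)-1/\pi(u_i)$, where $\bar t$ is $t$ clipped to $[-r,r]$. This function is $C$-Lipschitz and vanishes at zero. Put $e_i=T_i\epsilon_i$. Since $\tilde\beta-\beta^*$ is small, (5) gives

$$
|R_2|\le U:=\sup_{\|v\|_1\le Cs\rho}\Big|\frac1n\sum_ie_i\phi_i(X_i^\top v)\Big|.
$$

We bound the unconditional mean of $U$. For fixed $v$ the summands are i.i.d. with mean zero, so we may symmetrize. Then, given the data, apply contraction to $y_i=e_iX_i^\top v$ and the $C$-Lipschitz maps $\varphi_i(y)=e_i\phi_i(y/e_i)$, with $\varphi_i=0$ if $e_i=0$. Together with Lemma 2, this gives

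$$
\mathbb EU\lesssim s\rho\ \mathbb E\|\mathbb E_n(\sigma T\epsilon X)\|_\infty\lesssim s\rho^2.
$$

Thus $R_1+R_2=O_p(s\rho^2)$, which is (3).

Finally, the summands in (3) have mean zero and variance $V$. Under the two additional conditions, $V\ge c$ and their fourth moment is $O(s^2)$. The Lyapunov ratio is $O(s^2/n)\to0$, and the remainder is negligible because $n^{1/2}s\rho^2\to0$. ∎

### A.3 Proof of Proposition 1

(a) Correctness of the propensity score model was used only to bound $\mathbb E(T\mid X)$ and $\mathbb E(a\mid X)$ from below, and to center $\nabla Q_n(\beta^*)$ and $B(\beta^*)$. The first bound is now assumed. With $w_1=1$ we have $a\ge cT$ and $\nabla Q_n=B$, and $B(\beta^o)$ is centered by definition. The proof is otherwise unchanged.

(b) In proving (3), correctness of the outcome model was used only to bound $\nabla L_n(\alpha^*)$ and $R_2$. We replace these two bounds.

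Let $b=\min(|\epsilon|,C\ell^{1/2})$. For large $C$, with high probability $b_i=|\epsilon_i|$ for all $i$. The upper bound in (4) holds for this $b$, with $\eta=C(s/m+s\rho\,\ell^{1/2})\to0$. Indeed, the additional condition bounds $N$ on each block, and Lemma 2 applies to the centered variables $bX_jX_k/\ell^{1/2}$. Therefore (6) remains true with a factor $|\epsilon|$ inside the average.

By the definition of $\alpha^o$ and Lemma 2, $g=\mathbb E_n\{Tw_2(u)\epsilon X\}$ satisfies $\|g\|_\infty\lesssim\rho$. Also, $w_2=-(1/\pi)'$ is $C$-Lipschitz on $[u-r,u+r]$. For large $A$ and all $z$, it follows that

$$
\begin{aligned}
|\nabla L_n(\alpha^o)^\top z|
&\le2\|g\|_\infty\|z\|_1+C\,\mathbb E_n\{|\epsilon|\,|X^\top(\hat\beta-\beta^*)|\,|X^\top z|\}\\
&\le\tfrac12\lambda'\|z\|_1+C\delta\|z\|_2 .
\end{aligned}
$$

The new term $C\delta\|z\|_2$ changes only the constants on the right of (8) and (9). Lastly, with $v=\tilde\beta-\beta^*$, Taylor's theorem gives

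$$
|R_2|\le\|g\|_\infty\|v\|_1+C\,\mathbb E_n\{|\epsilon|(X^\top v)^2\}\lesssim s\rho^2. \qquad ∎
$$

### A.4 The Example in Remark 1

Take any model satisfying (2) and Assumptions 1–6 with a logistic link, $w_1=1$ and at most $n^4$ covariates. Append $n^4$ independent standard normal covariates, independent of everything else. The assumptions still hold, and $\ell\asymp\log n$. Let $G_j\in\mathbb R^n$ be the new columns of the design. We use a bound of the type due to Gluskin (1989).

For a fixed unit vector $z\in\mathbb R^n$,

$$
\mathbb P\{\max_j|z^\top G_j|\le(2\log n)^{1/2}\}\le(1-n^{-2})^{n^4}\le e^{-n^2}.
$$

The unit sphere has a $1/n$-net with at most $(3n)^n$ points, and $\max_j\|G_j\|_2\le n$ with high probability. So, with high probability, $\max_j|z^\top G_j|\ge(\log n)^{1/2}\|z\|_2$ for all $z\in\mathbb R^n$.

Take $z_i=T_i/\pi(X_i^\top\beta)-1$, which equals $-1$ for each control unit. Since $|u|\le C$, there are at least $cn$ controls with high probability. Hence $\|\nabla Q_n(\beta)\|_\infty\ge c_2\rho$ for every $\beta$, with a constant $c_2>0$. A minimizer in Step 1 must satisfy $\|\nabla Q_n(\hat\beta)\|_\infty\le\lambda$, so none exists if $\lambda<c_2\rho$. ∎
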